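\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Aligning and Jointly Embedding Many High-Dimensional Datasets: Multi-Marginal Transport in Polynomial Time under Smooth Deformations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transport plan can align two high-dimensional datasets and embed them in a common space. With $K\ge3$ datasets, separately computed pairwise plans can be wrong under arbitrarily small deformations, while the multi-marginal plan, or equivalently the Wasserstein barycenter, is NP-hard to compute. We show that the cost of this computation is governed by the smoothness of the deformations. If the convex potentials that carry the barycenter to the datasets have $\beta$-Lipschitz gradients, then an exact optimal plan for $K$ datasets of $n$ points, in any dimension, can be found in randomized time $n^{O(\beta)}$ times a fixed polynomial in the input size. Every instance admits $\beta\le K$, and under the randomized exponential time hypothesis the exponent cannot be $o(\beta)$. We then analyze independent samples from a shared manifold that undergo nonlinear deformations, translations, orthogonal nuisance structures, and noise. The algorithm aligns them with an error bound that does not grow with $K$. The resulting joint embedding converges spectrally to a weighted Laplacian of an explicit metric, which tends to the metric of the undeformed manifold as $K$ grows.
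\end{abstract}

\section{Introduction}
Data integration seeks a common representation of datasets that measure one phenomenon under different conditions. A single-cell atlas, for example, may combine hundreds of batches, each with its own distortion and with no known correspondence between cells. A useful joint embedding should place each point according to its latent state, whichever dataset it came from.

For two datasets, Landa, Kluger, and Ma~\cite{LKM} proposed to use the singular vectors of the entropic optimal transport (EOT) plan. They proved that, at fixed regularization, this plan concentrates around a kernel on a shared manifold when the distortions are commuting positive-definite matrices. They asked for an extension to arbitrarily many datasets, for more general deformations, and for spectral convergence.

There are two natural routes to $K$ datasets, and each meets an obstacle. One can compute a plan for every pair, but these plans are systematically wrong even for small linear deformations that do not commute (Section~\ref{sec:pairs}). Alternatively, one can couple all datasets at once by multi-marginal transport~\cite{GS}, which is equivalent to finding their Wasserstein barycenter~\cite{AC}. For datasets of $n$ points this is a linear program with $n^K$ variables, and it is NP-hard in high dimension~\cite{ABhard}. Here we ask whether that hardness persists when the datasets are regular deformations of a common template.

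\subsection{Our approach and contributions}
Our main result (Theorem~\ref{thm:exact}) is that it does not. Suppose that the datasets are images of an unknown template under unknown $\beta$-Lipschitz gradients of convex functions, centered as in Assumption~\ref{as}. Then the multi-marginal plan and the barycenter can be computed \emph{exactly} in time
\[
n^{O(\beta)}\cdot\poly(\text{input size}).
\]
The exponent involves neither $K$ nor the dimension, and no strong convexity, separation, or parametric form is assumed. Theorem~\ref{thm:hard} gives a matching conditional lower bound.

The algorithm, presented in Section~\ref{sec:method}, allows a point in a matched tuple to be replaced by a distribution over its dataset, and gives a small reward for the variance of this distribution. Smooth deformations make the reward unprofitable, so the relaxation is tight. The reward nevertheless makes search easier: each failed attempt to improve the plan constrains the location of every improving tuple. A random walk on the weights of the points turns these constraints into a success probability of $n^{-O(\beta)}$, where blind guessing achieves $n^{-K}$.

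In Section~\ref{sec:analysis} we apply the algorithm to a nonlinear, $K$-dataset extension of the model of~\cite{LKM}. Theorem~\ref{thm:align} bounds the alignment error by the sampling error of an average dataset plus a noise term. Theorem~\ref{thm:spec} proves spectral convergence of the joint embedding. Finally, Proposition~\ref{prop:sdp} shows that for mild deformations it is enough to compute the pairwise EOT plans under one joint semidefinite constraint. All proofs are in the appendices.

\subsection{Related work}
\textbf{Transport-based embeddings.} The analysis of~\cite{LKM} was extended in~\cite{LiKL} to two datasets with different sampling densities, and spectral embeddings of entropic plans are used for domain adaptation in~\cite{Saoud}. Our embedding step relies on the convergence theory of graph Laplacians~\cite{GGHS}. Semidefinite constraints on block matrices of pairwise plans appear in shape matching~\cite{HG} and in multi-marginal transport for electronic structure~\cite{KLLY}.

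\textbf{Computing barycenters.} Altschuler and Boix-Adser\`a gave an exact polynomial-time algorithm in fixed dimension~\cite{ABfixed} and proved NP-hardness in general~\cite{ABhard}. We use their reduction of multi-marginal transport to a search over tuples by the ellipsoid method~\cite{ABstruct}. In high dimension, efficient methods are known for Gaussians~\cite{CMRS}, for families whose pairwise optimal maps are compatible~\cite{BLL}, and for constant-factor approximation~\cite{Borg}. A constant factor does not yield consistent alignment, since the optimal cost does not vanish as the samples grow. We know of no earlier exact algorithm that is polynomial in $n$, $K$, and the dimension under smoothness alone.

\textbf{Deformation models.} Templates deformed by gradients of convex functions are standard in the statistics of barycenters~\cite{BLL,ZP}. Hessian bounds yield fast statistical rates~\cite{LPRS}, and the two-sided comparison~\eqref{eq:two} below is of a familiar kind~\cite{CMRS,MBNW}. Our use of smoothness is computational.

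\textbf{Algorithmic antecedents.} Our random walk combines Eldan's stochastic localization~\cite{Eldan} with a second-order multiplicative-weights analysis~\cite{CMS}, and is close in spirit to stochastic proofs of Brascamp--Lieb inequalities~\cite{Lehec}. The relaxed objective is a weak transport cost~\cite{GRST}. When the deformations are multiples of coordinate projections, $\beta$ plays the role of the fractional edge cover number in the constraint-solving algorithm of Grohe and Marx~\cite{GM}.

\section{The method}\label{sec:method}
\subsection{Multi-marginal plans and soft plans}
Let $K,n\ge2$. Dataset $k\in[K]$ consists of points $x_{k,1},\dots,x_{k,n}\in\R^p$ with a positive probability vector $\mu_k$. We write $\av_k=K^{-1}\sum_k$. A \emph{tuple} selects one point $x_k$ from each dataset, and its mean is $\bar x=\av_kx_k$. A \emph{plan} is a distribution on tuples with marginals $\mu_k$. The multi-marginal problem is
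\begin{equation}\label{eq:mot}
\min_{\text{plans }\pi}\ \E_\pi\av_k\|x_k-\bar x\|^2.
\end{equation}
Under a minimizer, the law of $\bar x$ is a Wasserstein barycenter of the datasets~\cite{AC}. Since the marginals are fixed, \eqref{eq:mot} amounts to maximizing the mean of $K^{-2}\sum_{k\ne l}\langle x_k,x_l\rangle$.

A \emph{soft tuple} is a list $P=(P_1,\dots,P_K)$ of probability vectors on $[n]$. A \emph{soft plan} is a finitely supported distribution $\gamma$ on soft tuples with $\E_\gamma P_k=\mu_k$ for all $k$. Let $\Gamma$ be a positive semidefinite (PSD) matrix with $n\times n$ blocks $\Gamma^{kl}$, viewed as the Gram matrix of $K$ datasets. For $b\ge1$ define
\begin{equation}\label{eq:score}
s_{\Gamma,b}(P)=\frac1{K^2}\sum_{k\ne l}P_k^T\Gamma^{kl}P_l+\Big(\frac1b-\frac1K\Big)\av_k\Var(P_k),
\end{equation}
where $\Var(P_k)=\sum_iP_k(i)\Gamma^{kk}_{ii}-P_k^T\Gamma^{kk}P_k$. The variances vanish on ordinary tuples.

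The following proposition needs no model. It allows a set of Gram matrices because noise and nuisance structures corrupt the inner products within a dataset. Throughout, inputs are rational, $L\ge Kn$ is their total bit length, and all exponents hidden in $O(\cdot)$ and $\poly(\cdot)$ are universal.

\begin{prop}\label{prop:soft}
Let $b\ge1$ and $\zeta,R>0$. Let $\mathcal G$ be a set of PSD matrices with diagonal entries at most $R$. Suppose that $\mathcal G$ is either a single matrix, or a convex body defined by semidefiniteness and entrywise bounds that contains a ball of radius $\zeta$. There is a randomized algorithm that runs in time $n^{O(b)}\poly(L)$ and, with probability at least $1-2^{-L}$, returns a soft plan $\gamma$ with
\[
\min_{\Gamma\in\mathcal G}\E_\gamma s_{\Gamma,b}\ \ge\ \max_{\text{plans }\pi}\ \min_{\Gamma\in\mathcal G}\E_\pi s_{\Gamma,b}-\zeta .
\]
\end{prop}

Note that $\gamma$ competes only with ordinary plans. We \emph{round} a soft plan to a plan by replacing each soft tuple with the quantile coupling of its components, which has at most $Kn$ atoms.

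\subsection{The proposed embedding}
For the embedding we take the $\mu_k$ uniform. Let $W^{kl}\in\R^{n\times n}$ be the pairwise marginals of a plan, with $W^{kk}=I/n$. We transfer each of the $N=Kn$ points $a=(k,i)$ to every dataset, and compare two points using only products across different datasets:
\begin{equation}\label{eq:qhat}
\hat x_l(a)=n\sum_jW^{kl}_{ij}x_{l,j},\qquad
\hat q(a,a')=\frac1{K(K-1)}\sum_{l\ne l'}\big\langle\hat x_l(a)-\hat x_l(a'),\,\hat x_{l'}(a)-\hat x_{l'}(a')\big\rangle .
\end{equation}
Algorithm~\ref{alg} summarizes the method. The floor on the degrees keeps a few misaligned points from producing spurious eigenvectors.

\begin{algorithm}
\caption{Multi-marginal eigenmaps}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $K$ datasets, smoothness $\beta$, noise level $\delta>0$, bound $R$, bandwidth $h$.
\State Center each dataset, obtaining $\tilde x_{k,i}$. Let $\mathcal G$ consist of the PSD matrices with diagonal at most $R$ and $|\Gamma^{kl}_{ij}-\langle\tilde x_{k,i},\tilde x_{l,j}\rangle|\le2\delta$ for all $k\ne l$ and all $i,j$.
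\State Apply Proposition~\ref{prop:soft} with $b=2\beta$ and $\zeta=\delta$. Round the result and compute $\hat q$ from~\eqref{eq:qhat}.
\State Set $A_{aa'}=\min\{1,(1-\hat q(a,a')/h^2)_+\}$. Let $d_a$ be the larger of the $a$th row sum of $A$ and $h$ times the average row sum.
\State Compute the eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and unit eigenvectors $u_j$ of $(A_{aa'}/\sqrt{d_ad_{a'}})$. Embed $a$ by the leading coordinates of $\sqrt N(u_2[a],u_3[a],\dots)$.
\end{algorithmic}
\end{algorithm}

\section{Analysis under a latent model with nonlinear deformations}\label{sec:analysis}
\subsection{Model and assumptions}
\begin{assump}\label{as}
The template $\omega$ is a compactly supported probability measure on $\R^r$. For some $0\le\alpha\le1\le\beta$, the functions $\Phi_1,\dots,\Phi_K:\R^r\to\R$ are $\alpha$-strongly convex, their gradients $T_k=\nabla\Phi_k$ are $\beta$-Lipschitz, and
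\begin{equation}\label{eq:center}
\av_k\Phi_k(c)\le\|c\|^2/2\quad\text{for all }c\in\R^r,\qquad\text{with equality on }\operatorname{supp}\omega .
\end{equation}
\end{assump}
Condition~\eqref{eq:center} implies $\av_kT_k(z)=z$ on $\operatorname{supp}\omega$. It holds, after adjusting constants, whenever the deformations average to the identity on $\R^r$. Examples include positive-definite matrices with mean $I$, commuting or not.

\begin{remark}
Condition~\eqref{eq:center} is the dual optimality condition for a barycenter~\cite{AC}. In fact, every instance of~\eqref{eq:mot} consists of the images $(T_k)_\#\omega$ of a template satisfying Assumption~\ref{as} with $\alpha=0$ and $\beta=K$; see Appendix~\ref{app:env}. Thus $\beta\in[1,K]$ grades all barycenter problems.
\end{remark}

For data integration, we observe
\begin{equation}\label{eq:model}
x_{k,i}=\nu_k+\mathcal U\,T_k(z_{k,i})+\mathcal V_k\chi_{k,i}+\eta_{k,i}.
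\end{equation}
Here $z_{k,i}\in\R^r$ are latent points, $\nu_k$ are translations, $\chi_{k,i}$ are nuisance variables, and $\eta_{k,i}$ is noise. The matrices $\mathcal U,\mathcal V_1,\dots,\mathcal V_K$ have orthonormal columns and mutually orthogonal ranges. The model of~\cite{LKM} with commuting distortions $\mathcal A_1,\mathcal A_2$ and equal sample sizes is the case $T_k=2\mathcal A_k(\mathcal A_1+\mathcal A_2)^{-1}$, after a linear change of latent variables.

Let $\tilde t_{k,i}$ denote the points $T_k(z_{k,i})$ centered within each dataset. We assume that the inputs $\delta$ and $R$ satisfy
\begin{equation}\label{eq:delta}
\delta\ge\max_{k\ne l,\;i,j}\big|\langle\tilde x_{k,i},\tilde x_{l,j}\rangle-\langle\tilde t_{k,i},\tilde t_{l,j}\rangle\big|,\qquad R\ge2\delta+\max_{k,i}\|\tilde t_{k,i}\|^2 .
\end{equation}
Without noise the first maximum is zero. Suppose that signals and nuisance variables are bounded, the noise is independent across datasets with sub-Gaussian norm $E$, and $N\le\poly(p)$. Then the standard estimate used in~\cite{LKM} permits $\delta=O(E\sqrt{\log p}+E^2\sqrt{p\log p})$ with high probability.

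\subsection{Exact computation of the multi-marginal plan}
Our main result concerns problem~\eqref{eq:mot} itself.

\begin{thm}\label{thm:exact}
Suppose that $\sum_i\mu_k(i)\delta_{x_{k,i}}=(T_k)_\#\omega$ for all $k$, where Assumption~\ref{as} holds with $r=p$ and any $\alpha\ge0$. There is a randomized algorithm that, given only the weighted datasets and $\beta$, runs in time $n^{O(\beta)}\poly(L)$ and returns an exact minimizer of~\eqref{eq:mot}, hence an exact barycenter, with probability at least $1-2^{-L}$.
\end{thm}

At $\beta=K$ the running time is comparable to that of solving the full linear program. For bounded $\beta$ it is polynomial in the number of points, the number of datasets, and the dimension. The dependence on $\beta$ is optimal under the randomized exponential time hypothesis (ETH), which asserts that for some $c>0$ no randomized algorithm solves $3$-SAT on $m$ variables in time $O(2^{cm})$.

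\begin{thm}\label{thm:hard}
Under the randomized ETH, no algorithm achieves the conclusion of Theorem~\ref{thm:exact} in time $f(\beta)L^{o(\beta)}$, for any function $f$. This remains true when the weights are uniform and $\alpha=1/(60\beta^4)$.
\end{thm}

For $\alpha=0$, a bound of this kind is implicit in the clique reduction of~\cite{ABhard}, since one may take $\beta=K$. Theorem~\ref{thm:hard} shows that it persists for invertible deformations whose conditioning does not depend on $n$.

\subsection{Alignment from independent noisy samples}
Independent samples are not exact images of one discrete template, so we need a stable version of Theorem~\ref{thm:exact}. Let $\omega_k$ be the empirical measure of $z_{k,1},\dots,z_{k,n}$, and let $\mathcal W_2$ be the Wasserstein distance. Define the sampling error and the misalignment by
\[
\mathcal E^2=\av_k\mathcal W_2^2(\omega_k,\omega),\qquad
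\Delta(W)=\av_k\av_l\sum_{i,j}W^{kl}_{ij}\|z_{k,i}-z_{l,j}\|^2 .
\]

\begin{thm}\label{thm:align}
Suppose that Assumption~\ref{as} holds with $\alpha>0$, and that~\eqref{eq:model} and~\eqref{eq:delta} hold with arbitrary latent points. Steps 1 and 2 of Algorithm~\ref{alg} take time $n^{O(\beta)}\poly(L)$ and, with probability at least $1-2^{-L}$, produce a plan with
\[
\Delta(W)\le\frac4\alpha\big(\beta\,\mathcal E^2+4\delta\big).
\]
\end{thm}

The constants do not involve $K$, $r$, or $p$. For i.i.d.\ samples from a smooth positive density on a closed connected manifold of dimension $d\ge2$, we have $\E\,\mathcal E^2=O((\log n)^{3/2}n^{-2/d})$~\cite{GGHS}. No plan can improve on this rate by more than logarithmic factors, because a typical latent point is at distance of order $n^{-1/d}$ from its nearest neighbor in another given dataset.

\subsection{Population interpretation of the embedding}
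Now let the $z_{k,i}$ be i.i.d.\ from $\omega$, which has a smooth positive density on a fixed smooth closed connected manifold $\mathcal M\subset\R^r$ of dimension $d\ge2$. Fix $\alpha>0$ and $\beta$, and let $n\to\infty$ in one of two regimes:
\begin{enumerate}
\item[(i)] $K$ and smooth $\Phi_1,\dots,\Phi_K$ are fixed. We equip $\mathcal M$ with the metric
\begin{equation}\label{eq:g}
g_z(v,v)=\frac1{K(K-1)}\sum_{k\ne l}\big\langle\nabla^2\Phi_k(z)v,\nabla^2\Phi_l(z)v\big\rangle .
\end{equation}
\item[(ii)] $K\to\infty$, and the $\Phi_k$ may vary with $n$. We let $g$ be the metric induced from $\R^r$.
\end{enumerate}
Let $\varrho$ be the density of $\omega$ with respect to the volume of $g$, and let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\mathcal Lf=-\varrho^{-2}\operatorname{div}_g(\varrho^2\nabla_gf)$.

\begin{thm}\label{thm:spec}
In either regime, suppose that the hypotheses of Theorem~\ref{thm:align} hold with probability tending to one, that $h\to0$, and that $(\log n)^{3/2}n^{-2/d}+\delta=o(h^{4d+10})$. Then for every fixed $j$, in probability,
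\[
\frac{2(d+4)}{h^2}(1-\sigma_j)\to\lambda_j,\qquad
\min_f\frac1N\sum_a\Big(\sqrt N\,u_j[a]-\sqrt{\varrho(z_a)}\,f(z_a)\Big)^2\to0,
\]
where $f$ ranges over the solutions of $\mathcal Lf=\lambda_jf$ with $\int f^2\varrho\,d\omega=1$.
\end{thm}

Thus all datasets are embedded through the same functions of the latent point. For the two linear distortions of~\cite{LKM}, the metric~\eqref{eq:g} is that of their effective manifold, determined by $(\mathcal A_1\mathcal A_2)^{1/2}$. In general it differs from the undeformed metric by a relative error of at most $(\beta-1)/(K-1)$; see~\eqref{eq:q}. Adding datasets therefore removes the distortion that remains when there are only two.

\subsection{Pairwise plans under mild deformations}\label{sec:pairs}
Let $\omega$ be uniform on the unit circle, let $0<\tau<1$, and let
\[
T_k=I+\tau\begin{pmatrix}\cos\theta_k&\sin\theta_k\\ \sin\theta_k&-\cos\theta_k\end{pmatrix},\qquad\theta_k=2\pi k/3,\quad k=1,2,3 .
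\]
Assumption~\ref{as} holds with $\alpha=1-\tau$ and $\beta=1+\tau$. For $k\ne l$ the product $T_kT_l$ is not symmetric, so its polar decomposition $HO$ has a rotation $O\ne I$. Since $2z^THOz'\le z^THz+(Oz')^TH(Oz')$, with equality only at $Oz'=z$, the optimal pairwise plan matches $z$ with $O^{-1}z$. Separate pairwise plans therefore misalign the data even with infinitely many noiseless samples.

For mild deformations, one constraint repairs this. Consider block matrices $W=(W^{kl})$ with $W^{kk}=I/n$ whose other blocks are nonnegative with all row and column sums $1/n$. For $\varepsilon\ge0$, solve the convex program
\begin{equation}\label{eq:sdp}
\min_{W\succeq0}\ \frac1{K^2}\sum_{k\ne l}\sum_{i,j}W^{kl}_{ij}\Big(\|x_{k,i}-x_{l,j}\|^2+\varepsilon\log(n^2W^{kl}_{ij})\Big).
\end{equation}
For $K=2$ semidefiniteness is automatic, and the solution is the EOT plan.

\begin{prop}\label{prop:sdp}
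Suppose that Assumption~\ref{as} holds with $\alpha=1/2$ and $\beta=3/2$, and that~\eqref{eq:model} and~\eqref{eq:delta} hold with all $z_{k,i}\in\operatorname{supp}\omega$. Then every minimizer of~\eqref{eq:sdp} satisfies $\Delta(W)\le12\mathcal E^2+16\delta+4\varepsilon\log n$. Theorem~\ref{thm:spec} holds for these plans with $\delta+\varepsilon\log n$ in place of $\delta$ in the bandwidth condition.
\end{prop}

\section{Discussion}
Under the randomized ETH, our results determine the exponent of the barycenter problem, up to a constant factor, in terms of one regularity parameter. They are theoretical, and we report no experiments. The constant in the exponent is large, so Algorithm~\ref{alg} is not practical as stated; program~\eqref{eq:sdp} is a better starting point for software. Assumption~\ref{as} concerns potentials on all of $\R^r$, and we do not claim that a Lipschitz bound on the support alone suffices. The bandwidth condition in Theorem~\ref{thm:spec} is not optimized. Natural next questions are whether the search can be derandomized, and for which $(\alpha,\beta)$ the semidefinite program is exact.

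\appendix
\section{Supporting lemmas and definitions}
Given vectors $x_{k,i}\in\R^r$ and numbers $\psi_k(i)$, write $m(P_k)=\sum_iP_k(i)x_{k,i}$ and define the \emph{deficit}
\[
D_b(P)=\av_k\langle P_k,\psi_k\rangle-\tfrac12\|\av_km(P_k)\|^2-\tfrac1{2b}\av_k\Var(P_k).
\]
On an ordinary tuple it equals $D(x)=\av_k\psi_k(x_k)-\frac12\|\bar x\|^2$. If $\Gamma$ is the Gram matrix of the vectors, expanding the square gives
\begin{equation}\label{eq:link}
s_{\Gamma,b}(P)+2D_b(P)=\av_k\sum_iP_k(i)\big(2\psi_k(i)-\Gamma^{kk}_{ii}/K\big).
\end{equation}

\subsection{Finding an improving soft tuple}
This lemma is the core of the paper.

\begin{lem}\label{lem:search}
Let the vectors, the $\psi_k$, and $b\ge1$ be rational. If some ordinary tuple $x^*$ has $D(x^*)<0$, then a soft tuple with $D_b(P)<0$ can be found with probability at least $1/2$ in time $n^{O(b)}\poly(L)$.
\end{lem}

\begin{proof}
\emph{Step 1: queries.} To query $c\in\R^r$, compute for each $k$ a maximizer $P_k^c$ of
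\[
F_k(P_k)=\langle c,m(P_k)\rangle-\langle P_k,\psi_k\rangle+\Var(P_k)/(2b)
\]
over the simplex, and set $y_k=m(P_k^c)$. The function $F_k$ is a linear function minus $\|m(P_k)\|^2/(2b)$. Hence $P_k^c$ is computable exactly in polynomial time~\cite{KTK}, and first-order optimality gives $F_k(P_k^c)-F_k(x_k^*)\ge\|x_k^*-y_k\|^2/(2b)$. Also,
\[
\av_kF_k(P_k)=\tfrac12\|c\|^2-\tfrac12\|c-\av_km(P_k)\|^2-D_b(P).
\]
The query \emph{succeeds} if $D_b(P^c)<0$. If it fails, these two facts and $D(x^*)<0$ give
\begin{equation}\label{eq:hint}
\av_k\|x_k^*-y_k\|^2<b\,\|\bar x^*-c\|^2 .
\end{equation}

\emph{Step 2: the walk.} Put $\lambda=6b$ and $\theta=(2n)^{-K}$. A step size $\sigma>0$ and a number of steps $J$ are chosen in Step 4. Start with weights $w_{k,i}=1/n$. A point is \emph{alive} while its weight is at least $\theta$; afterwards its weight is frozen.

In each step, let $m_k$ be the weighted mean of the live points of dataset $k$, and query $c=\av_km_k$. Stop if the query succeeds. Otherwise let $v_k$ be the weighted mean of $\|x_{k,i}-y_k\|^2$ over the live points of dataset $k$, and let $v=\av_kv_k$. Let $\rho$ be the maximum of $\|x_{k,i}-y_k\|$ over all live points of all datasets. Choose a rational $\tau$ with $\sigma/2\le\tau\rho\le\sigma$. Draw one uniform vector $\xi\in\{\pm1\}^r$, \emph{shared by all datasets}, and multiply each live weight by
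\begin{equation}\label{eq:update}
1+\tau\langle x_{k,i}-m_k,\xi\rangle-2\tau^2\big(\|x_{k,i}-y_k\|^2-v_k\big).
\end{equation}
This preserves the total weight of each dataset. Then round the new weights down to multiples of $\theta\sigma^3$, which keeps bit lengths polynomial. The run is abandoned after $J$ steps, or if some dataset has no live point, or if $\rho=0$. The last two events cannot occur while all $x_k^*$ are alive: $\rho=0$ would force $c=\bar x^*$, contradicting~\eqref{eq:hint}.

Since $\|x_{k,i}-m_k\|\le2\rho$ and $v_k\le\rho^2$, the two corrections in~\eqref{eq:update} are at most $2\sigma\sqrt r$ and $2\sigma^2$ in absolute value. For small $\sigma$, all weights therefore stay in $[\theta/2,1]$. Each Taylor remainder below, including the effect of rounding, is at most $e_0=C(\lambda\sigma\sqrt r)^3$ for a large universal $C$.

\emph{Step 3: two potentials.} Let $S$ be the sum of $\tau^2v$ over the completed steps, and define
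\[
M=e^{-\lambda S}\prod_kw(x_k^*)^{\lambda/K}\in[0,1],\qquad
\Lambda=-\sum_{k,i}\log w_{k,i}\in[0,Kn\log(2/\theta)].
\]
Consider a step at which the query fails and all $x_k^*$ are alive. Primes denote values after the step, and expectations are over $\xi$. The first-order term of $\log(M'/M)$ is $\lambda\tau\langle\bar x^*-c,\xi\rangle$. Expanding the logarithm and then the exponential to second order gives
\[
\E\frac{M'}M\ge1+\frac{\lambda^2\tau^2}2\|\bar x^*-c\|^2+\lambda\tau^2\av_k\Big(v_k-2\|x_k^*-y_k\|^2-\tfrac12\|x_k^*-m_k\|^2\Big)-e_0 .
\]
By Jensen's inequality $\|m_k-y_k\|^2\le v_k$, so $\frac12\|x_k^*-m_k\|^2\le\|x_k^*-y_k\|^2+v_k$. By~\eqref{eq:hint}, the average above is thus at least $-3b\|\bar x^*-c\|^2$. Since $\lambda=6b$,
\begin{equation}\label{eq:M}
\E M'\ge M-e_0 .
\end{equation}
Similarly, for each live point the expected increase of $-\log w_{k,i}$ is at least $2\tau^2(\|x_{k,i}-y_k\|^2-v_k)-e_0$. One live point attains $\rho$, so
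\begin{equation}\label{eq:Lambda}
\E(\Lambda'+2KnS')\ge\Lambda+2KnS+\sigma^2/2-Kne_0 .
\end{equation}

\emph{Step 4: stopping.} Let $T$ be the first time at which the query succeeds, or some $x_k^*$ is dead, or $S\ge\log(2n)$, or $J$ steps have been completed. Up to time $T$ we have $\Lambda+2KnS\le B/4$ for an explicit $B=O(K^2n\log n)$ with $B\ge Kn$. Choose $\sigma$ so that $e_0\le\sigma^2n^{-\lambda}/(4B)$, and let $J=\lceil4Bn^\lambda/\sigma^2\rceil$. Both $1/\sigma$ and $J$ can be taken to be $n^{O(b)}\poly(K,r)$.

The drift in~\eqref{eq:Lambda} is now at least $\sigma^2/4$. Optional stopping gives $\E T\le B/\sigma^2$, and hence $\Pr(T=J)\le n^{-\lambda}/4$. Initially $M=n^{-\lambda}$, so~\eqref{eq:M} gives $\E M_T\ge n^{-\lambda}-e_0\E T\ge\frac34n^{-\lambda}$. If some $x_k^*$ is dead or $S\ge\log(2n)$, then $M\le(2n)^{-\lambda}\le n^{-\lambda}/64$. As $M\le1$ always,
\[
\Pr(\text{success})\ge\big(\tfrac34-\tfrac14-\tfrac1{64}\big)n^{-\lambda}\ge n^{-\lambda}/3 .
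\]
Repeating the walk $\lceil3n^\lambda\rceil$ times proves the lemma.
\end{proof}

\subsection{Tightness of the relaxation}
Under Assumption~\ref{as}, take the vectors to be $x_{k,i}=T_k(z_{k,i})$ and put $\psi_k(i)=\Phi_k^*(x_{k,i})$, where $\Phi_k^*$ is the convex conjugate.

\begin{lem}\label{lem:round}
For every tuple $x_k=T_k(z_k)$ and every $z\in\operatorname{supp}\omega$,
\begin{equation}\label{eq:two}
\frac\alpha4\av_k\av_l\|z_k-z_l\|^2\le D(x)\le\frac\beta2\av_k\|z_k-z\|^2 .
\end{equation}
Let $\Gamma$ be the Gram matrix of the vectors after any dataset-specific translations. If a soft plan $\gamma$ and a plan $\pi^*$ satisfy $\E_\gamma s_{\Gamma,2\beta}\ge\E_{\pi^*}s_{\Gamma,2\beta}-\zeta$, then the rounding $\pi$ of $\gamma$ satisfies $\E_\pi D\le2\E_{\pi^*}D+\zeta$.
\end{lem}

\begin{proof}
The Bregman divergence $B_k(c)=\Phi_k(c)+\Phi_k^*(x_k)-\langle c,x_k\rangle$ lies between $\frac\alpha2\|c-z_k\|^2$ and $\frac\beta2\|c-z_k\|^2$, and
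\[
D(x)+\tfrac12\|c-\bar x\|^2=\av_kB_k(c)+\big(\tfrac12\|c\|^2-\av_k\Phi_k(c)\big).
\]
Taking $c=z$ gives the upper bound. Taking $c=\bar x$ and using $\av_k\|c-z_k\|^2\ge\frac12\av_k\av_l\|z_k-z_l\|^2$ gives the lower bound.

Let $P$ be a soft tuple, $m_k=m(P_k)$, and $\bar m=\av_km_k$. Since $\Phi_k^*$ is $1/\beta$-strongly convex,
\[
\langle P_k,\psi_k\rangle-\Var(P_k)/(2\beta)\ge\Phi_k^*(m_k)\ge\langle\bar m,m_k\rangle-\Phi_k(\bar m).
\]
Averaging and using~\eqref{eq:center} shows $D_\beta(P)\ge0$. Any coupling of the $P_k$ has $\E\|\bar x\|^2\ge\|\bar m\|^2$, so its mean deficit is at most
\[
\av_k\langle P_k,\psi_k\rangle-\tfrac12\|\bar m\|^2=2D_{2\beta}(P)-D_\beta(P)\le2D_{2\beta}(P).
\]
Translations change $s_{\Gamma,2\beta}$ by an affine function of $P$. By~\eqref{eq:link}, $s_{\Gamma,2\beta}+2D_{2\beta}$ therefore has the same mean under all soft plans. Hence $\E_\gamma D_{2\beta}\le\E_{\pi^*}D+\zeta/2$, and the claim follows.
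\end{proof}

\subsection{Smoothing dual potentials}\label{app:env}
\begin{lem}\label{lem:env}
Let $\Phi_k^0:\R^r\to\R$ be $\alpha$-strongly convex with $\av_k\Phi^0_k\le\|\cdot\|^2/2$. Then there are $\alpha$-strongly convex $\Phi_k\ge\Phi_k^0$ with $K$-Lipschitz gradients and $\av_k\Phi_k\le\|\cdot\|^2/2$. Wherever $\av_k\Phi^0_k(z)=\|z\|^2/2$, we have $\partial\Phi_k^0(z)=\{\nabla\Phi_k(z)\}$.
\end{lem}

\begin{proof}
Modify the functions one at a time. At stage $k$, let $F$ be $\frac{K-\alpha}2\|\cdot\|^2$ minus the sum of the other current functions. It dominates the convex function $\Phi_k^0-\frac\alpha2\|\cdot\|^2$, and $F(c+v)+F(c-v)-2F(c)\le(K-\alpha)\|v\|^2$. Its convex envelope obeys the same inequality, as one sees by translating a nearly optimal convex combination by $\pm v$. Let $\Phi_k$ be this envelope plus $\frac\alpha2\|\cdot\|^2$. It is $\alpha$-strongly convex with second differences at most $K\|v\|^2$, so its gradient is $K$-Lipschitz, and the bound on the average is preserved. At a point of equality, each $\Phi_k$ touches $\Phi_k^0$ from above, which gives the last claim.
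\end{proof}

For any instance of~\eqref{eq:mot}, linear programming duality provides $\psi_k$ with $D\ge0$ on all tuples and $D=0$ on the support of an optimal plan. Applying the lemma to $\Phi_k^0(c)=\max_i\{\langle c,x_{k,i}\rangle-\psi_k(i)\}$, with $\omega$ the law of $\bar x$, proves Remark~1.

\section{Proof of Proposition~\ref{prop:soft}}
Let $V\in[-R,R]$ be the max-min value in the statement. For $u=(\varphi,\Gamma)$ in $\mathcal D=[-5R,5R]^{Kn}\times\mathcal G$, consider the affine functions
\[
a_P(u)=s_{\Gamma,b}(P)+\av_k\langle\mu_k-P_k,\varphi_k\rangle .
\]
When $\mathcal G$ is a single matrix, only $\varphi$ is a variable. Fix a target $t<V$. For every $u\in\mathcal D$, averaging over a plan that attains $V$ shows that some ordinary tuple has $a_x(u)>t$.

Realize a rational $\Gamma$ by rational vectors, using an $LDL^T$ factorization and writing each pivot as a sum of polynomially many rational squares. Set
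\[
2\psi_k(i)=\varphi_k(i)-\langle\mu_k,\varphi_k\rangle+t+\Gamma^{kk}_{ii}/K .
\]
By~\eqref{eq:link}, $2D_b(P)=t-a_P(u)$. Thus Lemma~\ref{lem:search} finds $P$ with $a_P(u)>t$. Polynomially many repetitions make the total failure probability of all calls below at most $2^{-L}$.

Run the ellipsoid method~\cite{GLS} on $\mathcal D$. At a center in $\mathcal D$, find such a $P$ and keep the half-space $\{a_P\le t\}$; at other centers, cut with a constraint of $\mathcal D$. Let $\zeta'=\zeta/3$, and let $H\ge\zeta'$ bound the oscillation of every $a_P$ on $\mathcal D$. After $\poly(L)$ steps, the ellipsoid has smaller volume than a copy of $\mathcal D$ scaled by $\zeta'/H$. Then no $u\in\mathcal D$ has $a_P(u)\le t-\zeta'$ for all collected $P$, for otherwise that copy, contracted toward $u$, would survive every cut. By the minimax theorem, some mixture of the collected $P$ has mean $a_P(u)$ at least $t-\zeta'$ throughout $\mathcal D$. Convex optimization over these polynomially many $P$ finds a mixture $\gamma'$ achieving $t-2\zeta'$. Minimizing over $\varphi$ yields
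\[
\min_{\Gamma\in\mathcal G}\E_{\gamma'}s_{\Gamma,b}\ge t-2\zeta'+5R\av_k\|\mu_k-\E_{\gamma'}P_k\|_1 .
\]

To correct the marginals, apply to each $P_k$ the Markov kernel of a maximal coupling of $\E_{\gamma'}P_k$ with $\mu_k$. On average this moves $P_k$ by at most $\|\mu_k-\E_{\gamma'}P_k\|_1$ in $\ell^1$. The score~\eqref{eq:score} is $5R$-Lipschitz for the norm $\av_k\|\cdot\|_1$. We thus obtain a soft plan whose worst-case score is at least $t-2\zeta'$.

Finally, bisect on $t\in[-2R,2R]$ to accuracy $\zeta'$. A run in which every search succeeds has the above guarantee whatever $t$ is, and a failed search shows that $t\ge V$. The best successful run achieves $V-\zeta$. \qed

\section{Proofs of Theorems~\ref{thm:exact} and~\ref{thm:align}}
For Theorem~\ref{thm:exact}, let $\mathcal G$ contain only the Gram matrix of the data. Apply Proposition~\ref{prop:soft} with $b=2\beta$ and round the result to a plan $\pi$. The cost in~\eqref{eq:mot} is $2\E D$ plus a constant. By~\eqref{eq:two}, $D\ge0$, and $D$ vanishes under $\pi^*=(T_1,\dots,T_K)_\#\omega$. Lemma~\ref{lem:round} gives $\E_\pi D\le\zeta$, so $\pi$ is within $2\zeta$ of optimal.

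The support of $\pi$ has polynomial size. Solve~\eqref{eq:mot} restricted to this support, obtaining a vertex of the polytope of all plans that is no worse than $\pi$. That polytope is defined by $Kn$ equations with coefficients in $\{0,1\}$. By Cramer's rule, the cost of each vertex is a rational number with denominator at most $2^{\poly(L)}$. Distinct vertex costs thus differ by at least $2^{-\poly(L)}$. Choosing $2\zeta$ below this gap makes the computed vertex optimal.

For Theorem~\ref{thm:align}, let $\Gamma^*$ be the Gram matrix of the $\tilde t_{k,i}$. By~\eqref{eq:delta}, $\mathcal G$ contains $\Gamma^*$ and the Frobenius ball of radius $\delta$ around $\Gamma^*+\delta I$, so Proposition~\ref{prop:soft} applies. Glue optimal couplings of $\omega$ with each $\omega_k$ along $\omega$ to obtain a plan $\pi^*$. By~\eqref{eq:two},
\begin{equation}\label{eq:comp}
\E_{\pi^*}D\le\beta\mathcal E^2/2 .
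\end{equation}
On ordinary tuples the score uses only off-diagonal blocks, where every $\Gamma\in\mathcal G$ is entrywise within $3\delta$ of $\Gamma^*$. The computed soft plan therefore satisfies $\E_\gamma s_{\Gamma^*,2\beta}\ge\E_{\pi^*}s_{\Gamma^*,2\beta}-4\delta$. Lemma~\ref{lem:round} gives $\E_\pi D\le\beta\mathcal E^2+4\delta$, and the lower bound in~\eqref{eq:two} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:hard}}
By~\cite{CIKP}, the randomized ETH fails if, for every $\epsilon>0$, instances of $3$-SAT with $m$ variables and at most one solution can be solved in time $2^{O(\epsilon m)}$. The sparsification lemma~\cite{IPZ} computes within this time at most $2^{\epsilon m}$ formulas on the same variables, each with at most $c(\epsilon)m$ clauses, whose disjunction is equivalent to the given one. It suffices to solve each of these in time $O(2^{\epsilon m})$.

\emph{Construction.} Fix $K\ge3$ and split the clauses evenly into $K$ groups. Let $S_k$ be the set of satisfying assignments of the variables in group $k$, and regard the $S_k$ as disjoint sets of labels. Each dataset has one point for every label in $S_1\cup\dots\cup S_K$, and one further point, its \emph{star}. Thus $n\le1+K2^{3\lceil cm/K\rceil}$. A labeled point of dataset $k$ is an \emph{original} if its label is in $S_k$, and a \emph{copy} otherwise.

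Put $Q=\binom K2$ and $\kappa=1/(3K)$. We prescribe the inner product of two points in different datasets to be:
\begin{itemize}
\item $1$ if they have the same label;
\item $1$ if one is the star of dataset $k$ and the other is a copy with label in $S_k$;
\item $1+2K\kappa/Q$ if both are originals and agree on their common variables;
\item $0$ otherwise.
\end{itemize}
To realize this, give each pair of datasets its own coordinates: one per label, one per star of the pair, and one per assignment of their common variables. Use indicator entries, multiplying those of the last type by $1+2K\kappa/Q\le2$ in one dataset of the pair. All vectors have squared norm at most $5K$, and $L=O_K(2^{6cm/K})$.

\emph{The optimal plan.} Suppose that the formula has exactly one solution. A tuple in which all pairwise products are positive is of one of three kinds:
\begin{itemize}
\item[(a)] the $K$ points with a given label;
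\item[(b)] the same, with the original replaced by the star of its dataset;
\item[(c)] the $K$ originals that form the solution.
\end{itemize}
Indeed, a tuple containing a copy must be of kind (a) or (b). One without copies contains no star, so it consists of pairwise consistent originals. Call a tuple \emph{aligned} if it is of kind (a) with a label outside the solution, of kind (b) with a label in the solution, or of kind (c). The aligned tuples partition the points.

Assign the price $2\kappa$ to each original in the solution, $-\kappa/(K-1)$ to each copy of their labels, $\kappa$ to each star, and $0$ to all other points. Define the slack of a tuple as $Q$ plus its total price minus $\sum_{k<l}\langle x_k,x_l\rangle$. The slack is $0$ on aligned tuples and $\kappa$ on the other tuples of kinds (a) and (b). Every remaining tuple has a zero product, so its slack is at least $1-2K\kappa-2\kappa\ge\kappa$. With
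\[
\psi_k(x)=\|x\|^2/(2K)+\operatorname{price}(x)/K+Q/K^2,
\]
the deficit $D$ is the slack divided by $K^2$. Hence the unique optimal plan is uniform on the aligned tuples, and it reveals the solution.

\emph{Regularity.} Index the aligned tuples by $i$, and let $z_i$ be their means. With $\alpha=1/(60K^4)$, define
\[
\Phi_k^0(c)=\max_i\big\{\langle c,x_{k,i}\rangle-\psi_k(x_{k,i})+\tfrac\alpha2\|c-z_i\|^2\big\}.
\]
For any choice of indices $i_k$, the average of the selected terms falls short of $\|c\|^2/2$ by
\[
\tfrac12\|c-\bar x\|^2+D(x)-\tfrac\alpha2\av_k\|c-z_{i_k}\|^2 .
\]
For an aligned tuple this equals $\frac{1-\alpha}2\|c-z_i\|^2$. For any other tuple it is at least $(\frac12-\alpha)\|c-\bar x\|^2+\kappa/K^2-20K\alpha\ge0$. So $\av_k\Phi_k^0\le\|\cdot\|^2/2$, with equality at each $z_i$, where $x_{k,i}\in\partial\Phi_k^0(z_i)$. By Lemma~\ref{lem:env}, Assumption~\ref{as} holds with $\beta=K$ and $\omega$ uniform on the $z_i$.

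An algorithm with running time $f(K)L^{o(K)}$ takes time $O(2^{\epsilon m})$ once $K$ is a sufficiently large constant. Running it with this time limit and checking its output decides the formula. \qed

\section{Proof of Theorem~\ref{thm:spec}}
\emph{The latent dissimilarity.} For $z,z'\in\mathcal M$, let $e=z-z'$ and $e_k=T_k(z)-T_k(z')$. Let $q(z,z')$ be the average of $\langle e_k,e_l\rangle$ over $k\ne l$. Since $\av_ke_k=e$, we have $q=\|e\|^2-\av_k\|e_k-e\|^2/(K-1)$. The standard inequality $\langle e_k-\alpha e,\beta e-e_k\rangle\ge0$ gives $\av_k\|e_k-e\|^2\le(1-\alpha)(\beta-1)\|e\|^2$. Therefore
\begin{equation}\label{eq:q}
\Big(1-\frac{(1-\alpha)(\beta-1)}{K-1}\Big)\|z-z'\|^2\le q(z,z')\le\|z-z'\|^2 .
\end{equation}
By Lemma~\ref{lem:env} this also holds with $K$ in place of $\beta$, so $q\ge\alpha\|z-z'\|^2$ and~\eqref{eq:g} is a Riemannian metric. Let $\iota$ be a smooth isometric embedding of $(\mathcal M,g)$ in a Euclidean space. Then $q(z,z')=(1+o(1))\|\iota(z)-\iota(z')\|^2$ uniformly for $\|z-z'\|=O(h)$. This follows from Taylor expansion in regime (i) and from~\eqref{eq:q} in regime (ii).

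\emph{The ideal graph.} We use the following results of~\cite{GGHS}. The empirical measure of $N$ i.i.d.\ points is within $O((\log N)^{3/4}N^{-1/d})$ of $\omega$ in $\infty$-Wasserstein distance, with probability $1-O(N^{-2})$. If this bound is $o(h)$ and $h\to0$, then the graph with weights $(1-\|\iota(z_a)-\iota(z_{a'})\|^2/h^2)_+$ has degrees $(1+o(1))C_dNh^d\varrho(z_a)$, uniformly in $a$, and its normalized matrix satisfies both conclusions of the theorem. The constant arises because this kernel has variance $1/(d+4)$ per coordinate.

Let $A^\circ$ be defined as $A$ with $q(z_a,z_{a'})$ in place of $\hat q$. Entrywise, it lies between two such graphs with bandwidths $(1\pm o(1))h$. So do its degrees and its Dirichlet form, and the min--max principle gives convergence of its eigenvalues. Its first random-walk eigenvectors are asymptotically orthonormal for the degrees of the smaller graph, in which their rescaled Rayleigh quotients are at most $\lambda_j+o(1)$. Expanding them in the eigenbasis of that graph, and inducting over the distinct values of $\lambda_j$, shows that they approach the corresponding eigenspaces. Hence both conclusions hold for $A^\circ$.

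\emph{Perturbation.} Replacing $x_{l,j}$ by $T_l(z_{l,j})$ in~\eqref{eq:qhat} changes $\hat q$ by at most $4\delta$. After this replacement, Jensen's inequality bounds the average of $\|\hat x_l(a)-T_l(z_a)\|^2$ over $a$ and $l$ by $\beta^2\Delta(W)$, and all differences in~\eqref{eq:qhat} have norm at most $\beta\operatorname{diam}\mathcal M$. So the root mean square $\vartheta$ of $\hat q-q$ over pairs of points is $O(\delta+\sqrt{\Delta(W)})$. By Theorem~\ref{thm:align} and Markov's inequality for $\mathcal E^2$, we have $\vartheta=o(h^{2d+5})$ in probability.

Divide $A$, $A^\circ$, and their degrees by $Nh^d$, so that the degrees $d_a^\circ$ of $A^\circ$ are bounded above and below. Both $\|A-A^\circ\|_F$ and the root mean square difference of their row sums are at most $h^{-d-2}\vartheta$. The floor on the degrees is thus of order $h$, and applying it can only move a row sum closer to $d_a^\circ$. Hence
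\[
d_a\ge ch,\qquad|d_a^{-1/2}-(d_a^\circ)^{-1/2}|\le Ch^{-1/2}|d_a-d_a^\circ| .
\]
Since $A^\circ_{aa'}\le1/(Nh^d)$, the two normalized matrices differ in Frobenius norm by at most $C(h^{-1}+h^{-d-1})h^{-d-2}\vartheta=o(h^2)$. Distinct eigenvalue clusters are separated by order $h^2$. Weyl's inequality and the Davis--Kahan theorem complete the proof. \qed

\section{Proof of Proposition~\ref{prop:sdp}}
A feasible $W$ defines a linear functional $\tilde\E$ on sums of functions of at most two coordinates of a tuple: integrate each term against the corresponding block. This is well defined because the blocks have consistent marginals. It is nonnegative on nonnegative functions of two coordinates. Since $W\succeq0$, it is also nonnegative on $\|\sum_kf_k(z_k)\|^2$ for any vector-valued $f_k$.

Write $\Phi_k=\|\cdot\|^2/2+\phi_k$ and $U_k=\nabla\phi_k$. On $\operatorname{supp}\omega$ we have $\av_k\phi_k=0$ and $\av_kU_k=0$. For a latent tuple define
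\[
\bar U=\av_kU_k(z_k),\qquad a_{kl}=U_k(z_k)-U_k(z_l),\qquad V=\av_k\|z_k-\bar z\|^2=\tfrac12\av_k\av_l\|z_k-z_l\|^2 .
\]
Then $\av_ka_{kl}=\bar U$ for each $l$. Expanding $\Phi_k^*(T_k(z_k))=\langle z_k,T_k(z_k)\rangle-\Phi_k(z_k)$ gives
\[
D=\tfrac12V-\tfrac12\|\bar U\|^2+\av_k\av_l\big[\phi_k(z_l)-\phi_k(z_k)-\langle U_k(z_k),z_l-z_k\rangle\big].
\]
The function $\phi_k+\|\cdot\|^2/4$ is convex with $1$-Lipschitz gradient, so its Bregman divergence is at least half the squared difference of its gradients. The bracket therefore equals
\[
\tfrac12\|a_{kl}\|^2+\tfrac12\langle a_{kl},z_k-z_l\rangle-\tfrac18\|z_k-z_l\|^2+R_{kl}(z_k,z_l),\qquad R_{kl}\ge0 .
\]
The average of $\langle a_{kl},z_k-z_l\rangle$ equals that of $\langle a_{kl}-\bar U,z_k-\bar z\rangle$. Completing the square, we obtain
\[
D=\tfrac18V+\av_k\av_l\Big(R_{kl}+\tfrac12\big\|a_{kl}-\bar U+\tfrac12(z_k-\bar z)\big\|^2\Big).
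\]
Hence $\tilde\E D\ge\tilde\E V/8=\Delta(W)/16$.

Up to a constant independent of $W$, the transport term in~\eqref{eq:sdp} is within $2\delta$ of $4\tilde\E D$. The entropy term lies in $[0,\varepsilon\log n]$. The pairwise marginals of the plan $\pi^*$ in~\eqref{eq:comp} form a second-moment matrix, so they are feasible. Comparing with them gives $4\tilde\E D\le3\mathcal E^2+4\delta+\varepsilon\log n$ for a minimizer, which is the stated bound. The last claim follows because the proof of Theorem~\ref{thm:spec} uses only the bound on $\Delta(W)$ and the fact that each block is a coupling. \qed

\end{document}
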